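\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\sF}{\mathscr F}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Sharp coefficient dependence of linear multilevel solvers\\ with local set-up for discrete fourth order parabolic problems}
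\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how robust a multilevel solver with local set-up can be for an implicit time step of $u_t=-\dv(a\nabla\dv(b\nabla u))$. We use mixed linear elements on a uniform mesh of the square, with cellwise constant scalar coefficients satisfying $\theta^{-1}\le a/b\le\theta$. The solvers are linear and have a deterministic set-up. Their fine level operators are computed from patches of polylogarithmic width, and their coarse levels may depend arbitrarily on a slightly sublinear amount of locally generated data. All bounds below hold up to polylogarithmic factors in $h^{-1}$ and in the contrast of the coefficients. We construct such a solver that needs $\sqrt\theta$ stages (matrix-vector products) for every time step. For $\theta\le h^{-2}$ and $\Delta t=\theta h^4$, we prove that every solver in the class needs $\sqrt\theta$ stages, already for two-valued coefficients. In the same regime, GMRes needs at least $\theta^{1/4}$ iterations in the worst case with any preconditioner in the class that has polylogarithmically many stages. The lower bounds use no complexity-theoretic hypothesis.
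\end{abstract}

\section{Introduction}

Thin film flow, surface diffusion and phase separation are modeled by parabolic equations of fourth order. After a semi-implicit time discretization and a mixed finite element approximation, see e.g.\ \cite{BBG}, each time step leads to a two-by-two block system in which two stiffness matrices are coupled by a mass matrix. The two matrices come from different coefficients $a$ and $b$, which may vary by many orders of magnitude. One would like a solver whose convergence depends neither on the mesh size, nor on the time step, nor on the coefficients. In this work, we ask whether a multilevel method can have all three properties.

Robustness in the discretization parameters has been studied extensively. B\"ansch, Morin and Nochetto \cite{BMN} obtained preconditioners by operator splitting. Boyanova, Do-Quang and Neytcheva \cite{BDN} and Brenner, Diegel and Sung \cite{BDS} analyzed block preconditioners for the Cahn--Hilliard equation. Takacs and Zulehner \cite{TZ} analyzed multigrid with collective smoothers for the closely related systems of optimal control. Our starting point is the paper of Zheng, Chen, Hu, Chen, Nochetto and Xu \cite{Z}, who combined mass lumping, multigrid and GMRes. Their analysis of the lumped preconditioners requires either a coefficient dependent restriction on the time step or proportional coefficients. Their experiments suggest robustness with respect to the coefficients as well. There is reason to hope for this, at least with coefficient adapted coarse spaces \cite{XZ}, because scalar diffusion problems with diagonally dominant matrices have fast multilevel solvers at any contrast \cite{ST,KLPSS}.

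In the literature, there are also several kinds of negative results. Kyng and Zhang \cite{KZ} and Augenstein \cite{Aug} showed that certain structured systems and Maxwell's equations encode general sparse systems, which gives conditional hardness. Derezi\'nski, Epperly and Meyer \cite{DEM} proved lower bounds when a matrix is accessible only through products with vectors. Arjevani and Shamir \cite{AS} proved square root lower bounds on the number of rounds in distributed optimization, assuming that the iterates stay in spans generated by local gradients and Hessians. Without that assumption they treated one round. These many-round bounds do not allow a set-up phase that inspects the coefficients and builds coarse problems from them. Limitations of local constructions were recently proved by Ye \cite{Ye} for multiscale finite element spaces and by Li \cite{Li} for error estimators. They do not concern iteration counts.

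In this work, we show that the worst-case cost is governed by the \emph{mismatch} $\theta$ of the coefficients, defined by $\theta^{-1}\le a/b\le\theta$. Their contrast enters only through logarithms. We work on a uniform mesh of the square, with cellwise constant scalar coefficients. We consider linear methods with a deterministic, local set-up (Definition \ref{def:local}) and count their stages. A Jacobi step, a residual evaluation, a grid transfer and an exact coarse solve each count as one stage. Up to polylogarithmic factors, we prove the following.
\begin{enumerate}
\item For every time step, $\sqrt\theta$ stages suffice, with patches of polylogarithmic width (Theorem \ref{thm:upper}).
\item Let $\theta\le h^{-2}$ and $\Delta t=\theta h^4$. Every method whose patches are $\varrho$ cells wide needs $\sqrt\theta/\varrho$ stages on two-valued coefficients. On these coefficients the bound is attained without any coarse level (Corollaries \ref{cor:local} and \ref{cor:sharp}).
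\item In the same regime, GMRes needs at least $\theta^{1/4}$ iterations in the worst case if the patch width and the number of stages of its preconditioner are polylogarithmic.
\end{enumerate}
Thus no choice of smoother, interpolation or coarse operator within this class is robust. The lower bounds also apply to the V-cycles of \cite{Z} with row-by-row ordering (Example \ref{ex:gmg}).

The upper bound combines the iteration of Eyre and Milton \cite{EM}, a form of Peaceman--Rachford splitting \cite{LM}, with sparsified Schur complements \cite{BSS,KLPSS}. The main work is the lower bound. We construct coefficients for which the finite element system multiplies a long sequence of unitary matrices, stored alternately on the two sides of a mesh line. Viewed as a function of the two sides, the output of a method with few stages has low rank, as for quantum protocols \cite{BdW}. We show that the product has no low rank approximation, even after the set-up has exchanged its data. This step is a relative of the theorem of Gowers and Viola \cite{GV} on interleaved products in finite groups. Its proof uses a large representation of the unitary group, polynomial amplification of rank as in \cite{Alon}, and a rescaling in the spirit of Forster \cite{Forster}.

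Section 2 introduces the discrete problem, and Section 3 defines the classes of solvers. In Section 4 we construct the solver that gives the upper bounds. The hard coefficients are built in Section 5, and the lower bounds are proved in Section 6.

\section{Model Problem and Discretization}

\subsection{Model problem}
Let $\Omega=(0,1)^2$ and $\tau=\sqrt{\Delta t}$. As in \cite{Z}, an implicit step is written in the mixed form
\begin{equation}\label{eq:pde}
u-\tau\dv(a\nabla v)=f_1,\qquad v+\tau\dv(b\nabla u)=f_2\quad\text{in }\Omega,\qquad u=v=0\quad\text{on }\partial\Omega .
\end{equation}
Given $1\le\theta\le\kappa$, we assume
\begin{equation}\label{eq:class}
\kappa^{-1}\le a,b\le1,\qquad \theta^{-1}\le a/b\le\theta .
\end{equation}
A common constant factor of $a$ and $b$ can be absorbed in $\tau$, and a constant factor of $a/b$ can be removed by rescaling $v$. Hence $\theta=1$ is the case of proportional coefficients.

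\subsection{Finite element discretization}
Divide $\Omega$ into $n\times n$ square \emph{cells} of side $h=1/n$, $n\ge10$, and cut the cells into triangles by parallel diagonals. Let $\sF$ be the family of cellwise constant pairs $(a,b)$ that satisfy \eqref{eq:class}. Let $\sF_2\subset\sF$ consist of all such pairs with values in $\{\theta^{-1},1\}$. Continuous linear elements give
\begin{equation}\label{eq:system}
\cA w=F,\qquad \cA=\begin{pmatrix}\tau A&M\\ M&-\tau B\end{pmatrix},\qquad w=\begin{pmatrix}v\\u\end{pmatrix},
\end{equation}
where $M$ is the consistent mass matrix and $A,B$ are the stiffness matrices of $a,b$. We identify finite element functions with their nodal vectors. On each cell,
\begin{equation}\label{eq:cell}
\int_{\rm cell}|\nabla v|^2=\frac12\sum_{\text{sides }PP'}(v(P)-v(P'))^2 .
\end{equation}
The stiffness matrix $A_*$ of the coefficient $1$ is the five-point matrix, and
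\begin{equation}\label{eq:spec}
8h^2I\preceq A_*\preceq 8I,\qquad \tfrac14h^2I\preceq M\preceq h^2I .
\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, $c$ and $C$ are positive absolute constants, and
\[
L=\log_2(n\kappa).
\]

\section{Multilevel Methods with Local Set-up}

A \emph{method} assigns to each pair $(a,b)$ an approximate inverse $\cC$ of $\cA$, written as a product
\begin{equation}\label{eq:stages}
\cC=Z_r\cdots Z_2Z_1,\qquad r\ge1 .
\end{equation}
The \emph{stages} $Z_i$ are real matrices with at most $n^4$ rows and columns. They act on a work vector that holds all intermediate vectors on all levels. Everything may depend on $n,\tau,\kappa,\theta$, and no sparsity, symmetry or stability is required. We restrict only how the stages depend on the coefficients.

\begin{definition}[Local method]\label{def:local}
Let $\varrho\ge2$ be an integer, and call a rectangle of at most $\varrho\times\varrho$ cells a \emph{patch}. A method is \emph{local of width $\varrho$} if it has the following form.
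\begin{enumerate}
\item For each patch in a fixed list, the set-up writes a self-delimiting bit string determined by $(a,b)$ on that patch. These strings are the \emph{coarse data}. Their total length is at most $c_0n^2/L$.
\item The coarse data determine the sizes of the stages. Once the coarse data are fixed, each entry of each stage is a function of $(a,b)$ on one patch.
\end{enumerate}
Here $c_0>0$ is an absolute constant, fixed in the proof of Corollary \ref{cor:local}.
\end{definition}

In particular, any matrix computed from the coarse data, such as the exact inverse of a coarse operator, is one stage.

\begin{example}[Coefficient adapted multigrid]\label{ex:amg}
Consider a hierarchy with a bounded number of unknowns per mesh node on each level. Suppose that there are fixed $\gamma>1>\delta>0$ with two properties. First, each entry of the matrices, smoothers and transfer operators of the $j$ finest levels, and each item of the data that define the remaining levels, is computed from a patch of width $O(\gamma^j)$. Second, these data take $O(\delta^jn^2L)$ bits. Choose $j=O(\log L)$ such that they fit into the coarse data. A V-cycle or W-cycle with a fixed number of smoothing steps is then a local method with $\varrho,r\le L^{O(1)}$. The coarse nodes and the interpolation may depend on the coefficients.
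\end{example}

We prove the lower bounds in a second model, which restricts only the exchange of information across a few mesh lines.

\begin{definition}[Two-processor method]\label{def:two}
Cut $\Omega$ along horizontal mesh lines into $p\ge2$ strips, colored alternately red and black from the bottom. One processor knows $(a,b)$ on the red strips, and the other knows $(a,b)$ on the black strips. A method has \emph{traffic} $\sigma\ge1$ if its set-up is a deterministic protocol that exchanges at most $\sigma(p-1)n$ bits. Once the transcript is fixed, the sizes of the stages are fixed, and each stage is the sum of a function of the red coefficients and a function of the black coefficients.
\end{definition}

The traffic is the number of bits exchanged per interface cell. Local computation is free, so exact subdomain solves are allowed.

\begin{example}[Geometric multigrid]\label{ex:gmg}
Let $n$ be a power of two and take two equal strips. On $\sF_2$, the Galerkin matrices are determined by the number of fine triangles of each coefficient value in each coarse triangle. Over all levels, $O(n)$ coarse triangles lie within a bounded number of layers of the interface, and the processors exchange their counts. A Jacobi sweep or a row-by-row Gauss--Seidel sweep then takes a bounded number of stages. With these orderings, the V-cycles of \cite{Z} have $\sigma,r=O(\log n)$, for collective or distributive smoothers and with or without mass lumping.
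\end{example}

\begin{definition}[Convergence]\label{def:conv}
Let $T\ge1$. A method \emph{converges linearly in $T$ steps} on a family if there is one real polynomial $\pi$ of degree at most $T$, with $\pi(0)=1$, such that
\begin{equation}\label{eq:conv}
\|\pi(\cC\cA)^j\|\le(n\kappa)^{10}2^{-j}\qquad(j\ge1)
\end{equation}
for all coefficients in the family. \emph{GMRes converges in $T$ steps} if, for all these coefficients and all $F$, some such polynomial, which may now depend on $a,b,F$, satisfies $|\pi(\cA\cC)F|\le|F|/2$.
\end{definition}

The first notion covers stationary and Chebyshev iterations, and its cost is of order $rT$ stages. The factor $(n\kappa)^{10}$ permits the error to be halved in any of the usual norms.

\section{A Solver Based on a Reference Coefficient}

\subsection{Outer iteration}
Let $a_0$ be cellwise constant, with
\[
\kappa^{-1}\le a_0\le1,\qquad \theta^{-1/2}\le a/a_0,\ b/a_0\le\theta^{1/2}.
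\]
The choice $a_0=\sqrt{ab}$ is always possible. Let $A_0$ be its stiffness matrix. Let $\cD$ map $w=(v,u)$ to the list of the gradients of $v$ and $u$ on all triangles, each multiplied by $(\tau a_0h^2/2)^{1/2}$. Let $\cW$ multiply the gradients of $v$ by $a/a_0$ and those of $u$ by $b/a_0$. After a change of sign in the second row, \eqref{eq:system} becomes
\[
\cA_0w+\cD^T(\cW-I)\cD w=F',\qquad \cA_0=\begin{pmatrix}\tau A_0&M\\-M&\tau A_0\end{pmatrix}.
\]
Put $\cK=(\cW-I)(\cW+I)^{-1}$. Following \cite{EM}, we start from $\eta_0=0$ and iterate
\begin{equation}\label{eq:outer}
w_j=\cA_0^{-1}(F'-\cD^T\cK\eta_j),\qquad \eta_{j+1}=\cK\eta_j+2\cD w_j .
\end{equation}

\begin{lemma}[Outer contraction]\label{lem:outer}
For every $\tau>0$ and $j\ge1$,
\[
|\cD(w-w_j)|\le(1+\sqrt\theta)\Big(\frac{\sqrt\theta-1}{\sqrt\theta+1}\Big)^j|\cD w| .
\]
\end{lemma}
\begin{proof}
The matrix $\cH=I-2\cD\cA_0^{-1}\cD^T$ is orthogonal. Indeed, for $z=\cA_0^{-1}\cD^T\xi$ we have $\xi^T\cD z=z^T\cA_0z=|\cD z|^2$, and hence $|\xi-2\cD z|=|\xi|$. The pair $w$, $\eta=(\cW+I)\cD w$ is a fixed point of \eqref{eq:outer}. Therefore
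\[
\eta-\eta_{j+1}=\cH\cK(\eta-\eta_j),\qquad \cD(w-w_j)=\tfrac12(\cH-I)\cK(\eta-\eta_j).
\]
Finally, $\|\cK\|\le(\sqrt\theta-1)/(\sqrt\theta+1)$ and $|\eta|\le(1+\sqrt\theta)|\cD w|$.
\end{proof}

\subsection{Solving the reference system}
The two coefficients of $\cA_0$ are equal, so the block preconditioner of \cite{BBCW} applies. Put $P_0=M+\tau A_0$.

\begin{lemma}[Inner contraction]\label{lem:inner}
If $P_0\preceq\tilde P\preceq36P_0$, then the iteration
\begin{equation}\label{eq:inner}
z\leftarrow z+\frac1{144}\begin{pmatrix}\tilde P^{-1}&-\tilde P^{-1}\\ \tilde P^{-1}&\tilde P^{-1}\end{pmatrix}(f-\cA_0z)
\end{equation}
contracts by an absolute factor in the norm of $\diag(\tilde P,\tilde P)$.
\end{lemma}
\begin{proof}
We have
\[
\begin{pmatrix}I&-I\\I&I\end{pmatrix}\cA_0=\begin{pmatrix}P_0&M-\tau A_0\\ \tau A_0-M&P_0\end{pmatrix},\qquad -P_0\preceq M-\tau A_0\preceq P_0 .
\]
In the stated norm, the preconditioned operator thus has coercivity constant at least $1/36$ and norm at most $2$. The squared contraction factor is at most $1-1/(36\cdot144)$.
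\end{proof}

We quote the following result.

\begin{lemma}[Sparsification \cite{BSS}]\label{lem:bss}
If $S$ is the Laplacian of a weighted graph on $\nu$ vertices, then there is a reweighted subgraph with at most $C\nu$ edges whose Laplacian satisfies $S\preceq\tilde S\preceq2S$.
\end{lemma}

\begin{lemma}[Local scalar preconditioner]\label{lem:scalar}
Let $a_0=\sqrt{ab}$. There is a matrix $\tilde P$ with $P_0\preceq\tilde P\preceq12P_0$ whose inverse is a product of three stages of a local method of width at most $CL^2$.
\end{lemma}
\begin{proof}
Let $P=h^2I+\tau A_0$, so that $P_0\preceq P\preceq4P_0$. By \eqref{eq:cell}, $P$ is a sum over cells of graph Laplacians with one grounded vertex, with which the boundary nodes are identified. Partition the mesh into $O(n^2/\varrho^2)$ patches. We may assume $\varrho<n$, since otherwise $P^{-1}$ is itself a stage. Eliminating the interior nodes of a patch leaves a Laplacian on at most $4\varrho+1$ vertices. The sum of these Laplacians is the Schur complement $S$ of $P$. Apply Lemma \ref{lem:bss} to each of them.

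By \eqref{eq:spec}, $S\succeq\lambda I$ with $\lambda=h^2(1+8\tau/\kappa)$. Each new edge weight is at most $2(h^2+4\tau)\le2\kappa n^2\lambda$. Round the weights up to multiples of $\lambda/(Cn^2)$. For large $C$ this adds at most $\lambda I$, so the resulting sum satisfies $S\preceq\tilde S\preceq3S$. Its edges and weights take $O(n^2L/\varrho)$ bits. For $\varrho=\lceil CL^2\rceil$ they are admissible coarse data.

With subscripts $i$ for interior nodes and $s$ for the other nodes, define
\[
\tilde P^{-1}=E\,\diag(P_{ii}^{-1},\tilde S^{-1})\,E^T,\qquad E=\begin{pmatrix}I&-P_{ii}^{-1}P_{is}\\0&I\end{pmatrix}.
\]
Each entry of these factors depends on one patch or on the coarse data. Moreover, $\tilde P=P+\diag(0,\tilde S-S)$ and $\diag(0,S)\preceq P$. Hence $P\preceq\tilde P\preceq3P$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\tau>0$, there is a local method of width at most $CL^2$, with $r\le C\sqrt\theta L^2$ stages, such that $\|I-\cC\cA\|\le1/2$ on $\sF$.
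\item[(ii)] For $\tau=\sqrt\theta h^2$ and every $\varrho\ge2$, there is a local method of width $\varrho$, with no coarse data and $r\le C(1+\sqrt\theta L^2/\varrho)$ stages, such that $\|I-\cC\cA\|\le1/2$ on $\sF_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:spec}, the condition number of $\cD$ is at most $n\sqrt\kappa$. So Lemma \ref{lem:outer} gives $|w-w_j|\le|w|/4$ for $j=\lceil C\sqrt\theta L\rceil$.

Replace each application of $\cA_0^{-1}$ by $O(L)$ steps of \eqref{eq:inner}, started from zero. The condition number of $\tilde P$ is at most $C\kappa n^2$. Thus we replace $\cA_0^{-1}$ by $(I-\mathcal E)\cA_0^{-1}$, where $|\cD\mathcal Ez|\le\delta|\cD z|$ and $\delta$ is any prescribed negative power of $n\kappa$. Consider the recursion
\[
\eta_{j+1}=\cH\cK\eta_j+2\cD\cA_0^{-1}F' .
\]
The matrix $\cH$ changes by at most $2\delta$. The last term equals $(I-\cH\cK)\eta$, so its norm is at most $4\sqrt\theta|\cD w|$, and its relative change is at most $\delta$. Consequently $\cD w_j=(\eta_{j+1}-\cK\eta_j)/2$ changes by at most $Cj^2\delta\sqrt\theta|\cD w|$ when $j\delta\le1$. For a suitable power $\delta$, the total error is at most $|w|/2$. The work vector has fewer than $100n^2\le n^4$ entries.

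Part (i) follows with $a_0=\sqrt{ab}$ and Lemma \ref{lem:scalar}. For (ii), take $a_0=\theta^{-1/2}$. Then $P_0=M+h^2A_*$, and $\tilde P=9h^2I$ is admissible in Lemma \ref{lem:inner}. Each of the $O(\sqrt\theta L^2)$ stages now has width two and couples only unknowns at distance $O(h)$. As in \cite{DHMY}, we merge $\max\{1,\lfloor c\varrho\rfloor\}$ consecutive stages into one stage of width $\varrho$.
\end{proof}

\begin{remark}[Arithmetic cost]
In (i), one may take for $\tilde P^{-1}$ the randomized linear operator of Spielman and Teng \cite{ST} for $P$. The same iteration then needs $n^2\sqrt\theta L^{O(1)}$ arithmetic operations.
\end{remark}

\section{Coefficients That Realize Circuits}

From now on $\tau=\sqrt\theta h^2$ and $\varepsilon=\theta^{-1/2}$. We scale the system as
\[
\hat\cA=h^{-2}\cA=\begin{pmatrix}\hat A&\hat M\\ \hat M&-\hat B\end{pmatrix},\qquad \hat A=\varepsilon^{-1}A,\quad \hat B=\varepsilon^{-1}B .
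\]
The stencil of $\hat M$ is symmetric and nonnegative, is supported in $\{-1,0,1\}^2$, and has sum one. If the second row of $\hat\cA$ changes sign, its symmetric part is $\diag(\hat A,\hat B)$. By \eqref{eq:spec}, on $\sF_2$ we therefore have
\begin{equation}\label{eq:invbound}
\|\hat\cA^{-1}\|\le n^2\sqrt\theta .
\end{equation}

\subsection{Circuits}
A \emph{circuit} of even depth $\Lambda$ is a sequence $G_1,\dots,G_\Lambda$ of square matrices of equal size, where $G_t$ is block diagonal with blocks from the list
\begin{equation}\label{eq:gates}
(1),\qquad (\tfrac12),\qquad \begin{pmatrix}1&-(-1)^t\\0&1\end{pmatrix},\qquad \begin{pmatrix}1&0\\(-1)^t&1\end{pmatrix}.
\end{equation}
The coordinates are called \emph{wires}. The \emph{partial products} are $G_t\cdots G_{s+1}$ for $0\le s\le t\le\Lambda$. Within two layers, a wire can be added to a neighboring wire with either sign. We use the odd wires for signals and the even wires as scratch space.

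\begin{lemma}[Rotations]\label{lem:rot}
Let $U$ rotate disjoint pairs of neighboring signal wires and fix the other signal wires, and let $q\ge1$. There is a circuit whose product is within $C2^{-q}$ of $U\oplus0$, where $0$ acts on the scratch wires, and whose partial products have norm at most $C$. Its depth depends only on $q$ and is at most $Cq$. The angle of a rotation affects only the gates on its two wires and on the scratch wire between them.
\end{lemma}
\begin{proof}
Let $\xi,\eta,\zeta$ be the values on three consecutive wires, in either order, with $\eta$ on the scratch wire. For $|s|\le1$, choose $s_j\in\{-1,0,1\}$ with $|s-\sum_{j=1}^qs_j2^{-j}|\le2^{-q}$. Perform
\[
\eta\leftarrow(\eta+s_j\xi)/2\quad(j=q,\dots,1),\qquad\text{and then}\qquad \zeta\leftarrow\zeta+\eta .
\]
This is within $C2^{-q}$ of the map $(\xi,\eta,\zeta)\mapsto(\xi,s\xi,\zeta+s\xi)$. All its partial products are bounded, by summing a geometric series. A rotation through $\alpha\in[-\pi/2,\pi/2]$ is the product of three alternating shears with parameters $-\tan(\alpha/2)$, $\sin\alpha$ and $-\tan(\alpha/2)$. So six shears give any rotation. Treat all pairs in parallel on a fixed schedule, and finish by halving every scratch wire $q$ times.
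\end{proof}

For $x,y\in U(k)^m$, define the \emph{interleaved product}
\[
g(x,y)=y_mx_m\cdots y_1x_1 .
\]
We identify $U(k)$ with a subgroup of $SO(2k)$ by separating real and imaginary parts.

\begin{lemma}[Circuits for interleaved products]\label{lem:circuit}
Let $mk2^{-q}\le1$. There is a circuit with $8k$ wires and depth $\Lambda=C_1mkq$, where $C_1$ is an absolute constant, with the following properties. Its partial products have norm at most $C$. The submatrix of its product on the wires $1,3,\dots,4k-1$ is within $Cmk2^{-q}$ of $g(x,y)$. In each $G_t$, the rows $i<4k$ depend only on $x$, the rows $i>4k$ depend only on $y$, and row $4k$ depends on neither.
\end{lemma}
\begin{proof}
Let $\Pi=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)\in SO(4k)$. For $j=1,\dots,m$, apply $x_j\oplus I$, $\Pi$, $I\oplus y_j$ and $\Pi^{-1}$, in this order, to the $4k$ signal wires. The result acts as $g(x,y)$ on the first $2k$ signals. Parallel Givens elimination \cite{SK} writes each element of $SO(\nu)$ as a product of at most $2\nu$ layers of disjoint neighboring rotations, on a fixed schedule. Apply this to $x_j,y_j\in SO(2k)$ and to $\Pi^{\pm1}$, and use Lemma \ref{lem:rot} for each of the at most $24mk$ layers. Any product of the approximate layers has norm at most $(1+C2^{-q})^{24mk}\le C$, and the error bound follows by telescoping. Pad with identity matrices to reach depth $\Lambda$.
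\end{proof}

\subsection{Layout on the mesh}
Group the mesh nodes into disjoint $2\times2$ arrays, called \emph{pixels}. We specify a pixel by its column and row. Two sets of pixels \emph{touch} if they contain pixels whose columns and rows both differ by at most one. Given a circuit, we define the following sets for each wire $i$ and each $t=0,\dots,\Lambda$.
\begin{itemize}
\item The \emph{bar} $I_{t,i}$ lies in row $8i+4(t\bmod2)$, in the columns $10t,\dots,10t+16$.
\item The \emph{post} $J_{t,i}$ lies in column $10t+1+3(i\bmod2)$, in the rows $8i-1,\dots,8i+5$.
\item The \emph{ground pixels} are $I'_{t,i}=(10t+8,8i+2)$ and $J'_{t,i}=(10t+8,8i+6)$.
\end{itemize}
For $t\ge1$, the post $J_{t,i}$ is modified according to row $i$ of $G_t$.
\begin{itemize}
\item If the diagonal entry is $1/2$, add three pixels in the next column to the right, centered on the row of $I_{t,i}$.
\item If the entry $(i,i+1)$ is nonzero, extend the post up to row $8i+9$.
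\item If the entry $(i,i-1)$ is nonzero, extend the post down to row $8i-5$.
\end{itemize}
We call this pattern a \emph{track}. A \emph{layout} consists of tracks translated by whole pixels. We require that their bounding rectangles, enlarged by one pixel, be disjoint and contain only interior nodes.

The bars and the pixels $I'$ are the \emph{$a$-islands}. The \emph{$a$-classes} are the $a$-islands and the \emph{$a$-background}, which consists of all other nodes. The posts and the pixels $J'$ define $b$-islands and $b$-classes in the same way. We set
\[
a=\begin{cases}1&\text{on cells whose four vertices lie in one $a$-class},\\ \theta^{-1}&\text{on all other cells},\end{cases}
\]
and define $b$ likewise. Then $(a,b)\in\sF_2$.

The coordinates show that the layout has three properties.
\begin{enumerate}
\item[(G1)] Distinct islands of the same type do not touch. A ground pixel touches no other island of either type.
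\item[(G2)] If a post touches a bar, it crosses it: the post has the same section in the row of the bar and in the two adjacent rows, and the bar extends at least one pixel beyond this section on both sides.
\item[(G3)] The \emph{rim} of an island, that is, the set of outside pixels that touch it, is connected through pixel sides. By (G1), it lies in the background of the same type.
\end{enumerate}
For (G2), note that the posts of layer $t$ lie in the columns $10t+1,\dots,10t+5$. The bars of the layers $t-1$ and $t$ cover the columns $10t,\dots,10t+6$, and no other bar meets these columns.

Let $Q_{JI}$ be the number of nodes common to the post $J$ and the bar $I$. The matrix $Q$ is block diagonal with respect to the tracks, and $\|Q\|\le C$.

\begin{lemma}[Crossing matrix]\label{lem:Q}
On each track, the blocks of $Q^{-1}$ indexed by layers vanish for $s>t$, and
\[
(Q^{-1})_{ts}=(-1)^{t-s}G_t\cdots G_{s+1}Q_{ss}^{-1}\quad(s\le t),\qquad Q_{00}=4I,\qquad \|Q_{ss}^{-1}\|\le1 .
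\]
\end{lemma}
\begin{proof}
Only the blocks $Q_{tt}$ and $Q_{t,t-1}$ are nonzero, and without modifications both equal $4I$. The three added pixels change a diagonal entry of $Q_{tt}$ to $8$. An upward extension crosses the bar of wire $i+1$ in the even one of the layers $t-1,t$. A downward extension crosses the bar of wire $i-1$ in the odd one. Each extension adds an entry $4$ next to the diagonal of the corresponding block, and the post of the other wire of the gate is unmodified. Comparison with \eqref{eq:gates} gives $Q_{tt}^{-1}Q_{t,t-1}=G_t$. The formula follows by forward substitution.
\end{proof}

\subsection{The solution operator}
For a bar $I$, let the column $X_I$ be the difference of two nodal unit vectors, the first at a node of $I$ and the second at a node of its rim. For a post $J=J_{t,i}$, define $Y_J$ in the same way, using the pixel of $J$ in row $8i+2$ and the pixel to its left. The matrices $X$ and $Y$ have bounded norms and do not depend on the gates. Put
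\begin{equation}\label{eq:S}
S=\begin{pmatrix}X^T&0\end{pmatrix}\hat\cA^{-1}\begin{pmatrix}0\\Y\end{pmatrix}.
\end{equation}

\begin{theorem}[Realization of circuits]\label{thm:embed}
For every layout,
\[
S=Q^{-1}+Q^{-1}\Delta Q^{-1},\qquad\|\Delta\|\le C\varepsilon .
\]
The constant does not depend on the number, width or depth of the tracks.
\end{theorem}
\begin{proof}
Write $\mathbf 1_I$ for the indicator vector of the nodes of $I$, and $\#I$ for their number. Define matrices $\Phi$ and $\Psi$ by their columns
\[
\Phi_I=\mathbf 1_I-\tfrac14(\#I)\mathbf 1_{I'},\qquad \Psi_J=\mathbf 1_J-\tfrac14(\#J)\mathbf 1_{J'} .
\]
The ground pixels make each column sum to zero. By (G2), the number of nodes common to a bar and a post does not change when one of them is shifted by a vector in $\{-1,0,1\}^2$ of nodal steps. Hence $\mathbf 1_J^T\hat M\mathbf 1_I=Q_{JI}$. Together with (G1), this gives
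\begin{equation}\label{eq:ident}
X^T\Phi=I,\qquad Y^T\Psi=I,\qquad \Psi^T\hat M\Phi=Q .
\end{equation}
The function $\Phi z$ is constant on each $a$-class, so its gradient is supported where $a=\varepsilon^2$. The same holds for $\Psi z'$ and $b$. Since $\|\Phi\|,\|\Psi\|\le C$,
\begin{equation}\label{eq:energy}
\|\Phi z\|_{\hat A}\le C\sqrt\varepsilon\,|z|,\qquad \|\Psi z'\|_{\hat B}\le C\sqrt\varepsilon\,|z'| .
\end{equation}

We next show that
\begin{equation}\label{eq:dual}
\|(\hat M\Phi-YQ)z\|_{\hat B^{-1}}\le C\sqrt\varepsilon\,|z|,\qquad \|(\hat M\Psi-XQ^T)z'\|_{\hat A^{-1}}\le C\sqrt\varepsilon\,|z'| .
\end{equation}
Let $\xi_I$ be a column of $\hat M\Phi-YQ$. Its entries are bounded, and it is supported within a bounded number of cells of $I$. Its sum over a post $J$ is $Q_{JI}-Q_{JI}=0$. It vanishes on the pixels $J'$, and its total sum is zero. Hence its sum over every $b$-class, including the background, is zero.

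Two nodes of its support in the same $b$-class are joined by a path of bounded length, made of sides of cells on which $b=1$. Within an island this is clear. In the background, join their pixels by a shortest path of pixels, and use (G3) to reroute each passage through an island along its rim. Two pixels with a common side form a $4\times2$ array of nodes, so the pixel path yields the required path of nodes. By \eqref{eq:cell},
\[
|u^T\xi_I|^2\le C\int_{N_I}b|\nabla u|^2,
\]
where $N_I$ consists of the cells within a bounded number of steps of $I$. The sets $N_I$ have bounded overlap, so $\sum_I|u^T\xi_I|^2\le C\varepsilon\|u\|_{\hat B}^2$. This is the first estimate in \eqref{eq:dual}. The second follows by exchanging bars and posts.

Now let $(v,u)$ solve $\hat Av+\hat Mu=0$, $\hat Mv-\hat Bu=YQz$. Put $e=v-\Phi z$ and $\xi=(\hat M\Phi-YQ)z$. Then
\[
\hat Ae+\hat Mu=-\hat A\Phi z,\qquad \hat Me-\hat Bu=-\xi .
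\]
Testing with $e$ and $-u$ gives $\|e\|_{\hat A}^2+\|u\|_{\hat B}^2=-e^T\hat A\Phi z+u^T\xi$. By \eqref{eq:energy} and \eqref{eq:dual},
\[
\|e\|_{\hat A}+\|u\|_{\hat B}\le C\sqrt\varepsilon\,|z| .
\]
By \eqref{eq:ident}, $X^Te=(SQ-I)z$ and $\Psi^T\xi=0$. So, for any $z'$ and $\xi'=(\hat M\Psi-XQ^T)z'$,
\[
z'^TQ(SQ-I)z=(\Psi z')^T\hat Me-\xi'^Te=(\Psi z')^T\hat Bu-\xi'^Te .
\]
The right-hand side is at most $C\varepsilon|z||z'|$ in modulus. The theorem follows with $\Delta=Q(SQ-I)$.
\end{proof}

Suppose that all tracks have depth $\Lambda$ and partial products of norm at most $C$. By Lemma \ref{lem:Q}, $\|Q^{-1}\|\le C\Lambda$, and each block row or block column of $Q^{-1}$ has norm at most $C\sqrt\Lambda$. Theorem \ref{thm:embed} then gives
\begin{equation}\label{eq:two}
\|I-QS\|\le C\Lambda/\sqrt\theta,\qquad \|4S_{\Lambda0}-G_\Lambda\cdots G_1\|\le C\Lambda/\sqrt\theta\quad\text{on each track}.
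\end{equation}
Thus the discrete equations evaluate circuits of depth $c\sqrt\theta$.

\section{Lower Bound Analysis}

Let $Z$ be a matrix-valued function on a product $\cX\times\cY$ of finite sets. Each entry of $Z$ defines an array $(Z_{ij}(x,y))_{x\in\cX,\,y\in\cY}$, and we write $\rk Z$ for the largest rank of these arrays. Rank is submultiplicative under pointwise products. Hence
\begin{equation}\label{eq:rk}
\rk(Z+Z')\le\rk Z+\rk Z',\qquad \rk(ZZ')\le\nu\,\rk Z\,\rk Z',
\end{equation}
where $\nu$ is the inner dimension of the product. We first quote two classical results.

\begin{lemma}[Matrix scaling \cite{Sink}]\label{lem:sink}
Let $\cX,\cY$ be finite probability spaces with positive point masses, and let $\omega>0$ on $\cX\times\cY$. There are positive functions $\alpha$ and $\beta$ such that $\alpha(x)\omega(x,y)\beta(y)$ has mean one in each row and in each column.
\end{lemma}

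\begin{lemma}[A large representation \cite{FH}]\label{lem:rep}
Let $k\ge2$, $D=k(k-1)/2$ and $d=2^D$. There is an isometry $V:\mathbb C^d\to(\mathbb C^k)^{\otimes D}$ such that $\rho(g)=V^*g^{\otimes D}V$ is an irreducible unitary representation of $U(k)$.
\end{lemma}

This is the representation of highest weight $(k-1,\dots,1,0)$, for which every factor in Weyl's dimension formula equals $2$. We use the same formula to define $\rho(g)$ for all complex $k\times k$ matrices. By Schur orthogonality, the functions $\sqrt d\,\rho_{ij}$ are orthonormal for Haar measure. This involves finitely many integrals of continuous functions. By Carath\'eodory's theorem, they are therefore also orthonormal for some probability measure with finite support $\cU\subset U(k)$. We denote this measure and its powers by $\mu$.

\subsection{Rank of interleaved products}

\begin{lemma}[Rank on large rectangles]\label{lem:rank}
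Let $k\ge2$, $m\ge8$, and let $\cX,\cY\subset\cU^m$ satisfy $\mu(\cX)\mu(\cY)\ge2^{-mk^2/8}$. Let $\omega$ be a positive function and $\tilde g$ a complex $k\times k$ matrix function on $\cX\times\cY$, with
\begin{equation}\label{eq:approx}
\|\tilde g(x,y)-g(x,y)\|\le\frac1{2k^2}\qquad\text{on }\cX\times\cY .
\end{equation}
Then $R=\rk(\omega\tilde g)$ satisfies $\log_2(k^2R)\ge m/4$.
\end{lemma}
\begin{proof}
Put $H(x,y)=\rho(g(x,y))$. Its entries are
\[
H_{j_mj_0}(x,y)=\sum_{i_1,\dots,i_m}\ \sum_{j_1,\dots,j_{m-1}}\ \prod_{t=1}^m\rho(x_t)_{i_tj_{t-1}}\prod_{t=1}^m\rho(y_t)_{j_ti_t}.
\]
Each of the two products involves every summation index. Different terms therefore have orthogonal factors in $x$ and orthogonal factors in $y$, all of norm $d^{-m/2}$. So each entry of $H$ is the kernel of an operator of norm $d^{-m}$ on $L^2(\mu)$. From now on, give $\cX$ and $\cY$ the normalized restrictions of $\mu$. Between these spaces,
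\[
\|H_{ij}\|_{\rm op}\le d^{-m}\big(\mu(\cX)\mu(\cY)\big)^{-1/2}\le d^{-m}2^{mk^2/16}\le d^{-3m/4},
\]
because $D\ge k^2/4$.

By \eqref{eq:approx}, $\|\rho(\tilde g)-H\|\le(1+1/(2k^2))^D-1\le1/2$ pointwise. Apply Lemma \ref{lem:sink} to $\omega^D$, call the scaled function $\omega'$, and put $K=\omega'\rho(\tilde g)$. Since $H$ is unitary and $\omega'$ has mean one,
\[
\operatorname{Re}\,\mathbb E\operatorname{tr}(H^*K)\ge d/2 .
\]
Up to row and column scaling, $K_{ij}$ is a homogeneous polynomial of degree $D$ in the $k^2$ entries of $\omega\tilde g$. Its rank is thus at most $(k^2R)^D$. Moreover, $|K_{ij}|\le\frac32\omega'$, so the Schur test gives $\|K_{ij}\|_{\rm op}\le3/2$. Hence the trace norm of $K_{ij}$ is at most $\frac32(k^2R)^D$. By the duality of the operator and trace norms,
\[
\frac d2\le\sum_{i,j=1}^d\big|\mathbb E\,\overline{H_{ij}}K_{ij}\big|\le\frac32\,d^{\,2-3m/4}(k^2R)^D .
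\]
Taking logarithms and dividing by $D$, we obtain $\log_2(k^2R)\ge3m/4-3\ge m/4$.
\end{proof}

The weight $\omega$ will clear the denominators that arise in GMRes.

\subsection{Lower bounds for the solvers}

\begin{theorem}[Lower bounds for two processors]\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $\tau=\sqrt\theta h^2$ and $\Theta=\min\{\sqrt\theta,n\}$. Consider a two-processor method with $r$ stages and traffic $\sigma$, on strips that are at least $C_0\sigma L$ cells high.
\begin{enumerate}
\item[(i)] If the method converges linearly in $T$ steps on $\sF_2$, then $\displaystyle rT\ge\frac{c\,\Theta}{\sigma L^5}$.
\item[(ii)] If GMRes converges in $T$ steps on $\sF_2$, then $\displaystyle rT^2\ge\frac{c\,\Theta}{\sigma^4L^8}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} With a large constant $C_2$ and a small constant $c_1$, put
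\[
q=\lceil C_2L\rceil,\qquad k=\lceil3200C_1\sigma q\rceil,\qquad
m=\begin{cases}\lfloor c_1\Theta/(kq)\rfloor&\text{in case (i)},\\ \lfloor c_1\Theta/(k^3q)\rfloor&\text{in case (ii)}.\end{cases}
\]
Choose $C_0$ such that $C_0\sigma L>100k$. If $m<8$, the assertions follow from $r,T\ge1$ when $c$ is small. Let $m\ge8$ and $\Lambda=C_1mkq$. We choose $c_1$ such that $\Lambda\le n/200$ and such that the bounds in \eqref{eq:two} are at most $1/4$ in case (i), and at most $1/(20k^2)$ in case (ii). Since $mk\le n$, we can choose $C_2$ such that the error in Lemma \ref{lem:circuit} is at most $1/(20k^2)$.

\emph{Step 2: the family of coefficients.} The track of a circuit from Lemma \ref{lem:circuit}, with its margin, is at most $60\Lambda$ cells long. It extends at most $100k$ cells above and below its pixel row $32k+2$. Along each interface that has a red strip below it, place at least $n/(200\Lambda)$ such tracks, so that the interface passes through nodes of this pixel row. The total number of tracks is
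\[
N\ge\frac{(p-1)n}{400\Lambda}.
\]
Give track $l$ its own inputs $x^l,y^l\in\cU^m$. The posts of the wires $i<4k$ lie in rows at most $32k+1$, and those of the wires $i>4k$ lie in rows at least $32k+3$. Thus the red coefficients depend only on $(x^1,\dots,x^N)$, and the black coefficients only on $(y^1,\dots,y^N)$. Each entry of $Q$ also depends on only one of these two lists.

\emph{Step 3: fixing the set-up.} Put $s=\sigma(p-1)n$. The set-up has at most $2^s$ transcripts, and the inputs that produce a given transcript form a product set \cite{KN}. One of these sets, $\cX^*\times\cY^*$, has measure at least $2^{-s}$. A set is contained in the product of its projections. So there is a track $l$ for which the projections $\cX,\cY\subset\cU^m$ of $\cX^*,\cY^*$ satisfy
\[
\mu(\cX)\mu(\cY)\ge2^{-s/N}\ge2^{-400\sigma\Lambda}\ge2^{-mk^2/8}.
\]
For each $x\in\cX$, choose one element of $\cX^*$ with $x^l=x$, and do the same for each $y\in\cY$. All matrices are now functions on $\cX\times\cY$, and the transcript is constant. Every stage, as well as $\cA$ and $Q$, has $\rk\le2$. By \eqref{eq:rk},
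\begin{equation}\label{eq:rkC}
\rk\cC\le n^{5r}\le2^{5rL}.
\end{equation}

On track $l$, let $\Gamma$ be the $2k\times k$ submatrix of $G_\Lambda\cdots G_1=4(Q^{-1})_{\Lambda0}$ that maps the first $k$ signal wires to the first $2k$. It is within $1/(20k^2)$ of $\binom{\operatorname{Re}g}{\operatorname{Im}g}$. Suppose that we find $\tilde\Gamma=\binom{\tilde\Gamma_1}{\tilde\Gamma_2}$ and $\omega>0$ with
\begin{equation}\label{eq:goal}
\|\tilde\Gamma-\Gamma\|\le\frac1{10k^2},\qquad \rk(\omega\tilde\Gamma)\le2^\beta .
\end{equation}
Then $\tilde g=\tilde\Gamma_1+\mathrm i\tilde\Gamma_2$ satisfies \eqref{eq:approx}. Since $k\le n$, Lemma \ref{lem:rank} gives
\begin{equation}\label{eq:m}
m\le C(\beta+L).
\end{equation}

\emph{Step 4: linear convergence.} Let $j=\lceil CL\rceil$ and $\cC'=(I-\pi(\cC\cA)^j)\cA^{-1}$. Since $\pi(0)=1$, this is a fixed polynomial in $\cC\cA$ of degree less than $jT$, multiplied by $\cC$. Define $S'$ by replacing $\hat\cA^{-1}$ with $h^2\cC'$ in \eqref{eq:S}. By \eqref{eq:conv}, \eqref{eq:invbound} and \eqref{eq:two}, and by \eqref{eq:rk} and \eqref{eq:rkC},
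\[
\|I-QS'\|\le\tfrac12,\qquad \rk S'\le2^{CrTL^2}.
\]
Now apply iterative refinement to $Q$. For $j'=\lceil CL\rceil$, put
\[
S''=\sum_{i=0}^{j'-1}S'(I-QS')^i=Q^{-1}-Q^{-1}(I-QS')^{j'} .
\]
Then $\|S''-Q^{-1}\|\le1/(40k^2)$ and $\rk S''\le2^{CrTL^3}$. A submatrix of $4S''$ therefore satisfies \eqref{eq:goal} with $\omega=1$ and $\beta=CrTL^3$. Since $m\ge c\Theta/(\sigma L^2)$, part (i) follows from \eqref{eq:m}.

\emph{Step 5: GMRes.} Let $F=h^2(0,Y_J)$, where $J$ is the post in layer $0$ of one of the first $k$ signal wires of track $l$. Put $Z=\cA\cC$, $j=\lceil CL\rceil$, $T'=jT$, and
\[
W=(ZF,Z^2F,\dots,Z^{T'}F).
\]
Applying the hypothesis $j$ times gives $\min_z|F-Wz|\le2^{-j}|F|$. The set $\cX\times\cY$ is finite, so there is one $\lambda>0$ for which
\[
z=(W^TW+\lambda I)^{-1}W^TF
\]
satisfies $|F-Wz|\le2^{1-j}|F|$ everywhere on it. The vector
\[
\tilde w=\cC\,(F,ZF,\dots,Z^{T'-1}F)\,z
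\]
satisfies $\cA\tilde w=Wz$.

The entries of $W^TW+\lambda I$ have rank at most $2^{CT'rL}$. Its determinant $\omega_J$ is positive. The determinant and the cofactors are sums of at most $T'!$ products of at most $T'$ entries. By Cramer's rule, both $\omega_J$ and $\omega_J\tilde w$ therefore have $\rk\le2^{CT'^2rL}$.

Use the $k$ vectors $\tilde w$ in place of the exact solutions in the corresponding columns of $4S_{\Lambda0}$. By \eqref{eq:invbound} and \eqref{eq:two}, the resulting $\tilde\Gamma$ satisfies \eqref{eq:goal} with
\[
\omega=\prod_J\omega_J,\qquad \beta=CkT'^2rL\le C\sigma rT^2L^4 .
\]
Since $m\ge c\Theta/(\sigma^3L^4)$, part (ii) follows from \eqref{eq:m}.
\end{proof}

\begin{corollary}[Lower bounds for local methods]\label{cor:local}
Let $\tau=\sqrt\theta h^2$ and $\Theta=\min\{\sqrt\theta,n\}$, and consider a local method of width $\varrho$ with $r$ stages. If it converges linearly in $T$ steps on $\sF_2$, then
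\[
rT\ge c\,\Theta/(\varrho L^5).
\]
If GMRes converges in $T$ steps on $\sF_2$, then $rT^2\ge c\,\Theta/(\varrho^4L^8)$.
\end{corollary}
\begin{proof}
Let $\sigma=5\varrho$, $\ell=\lceil C_0\sigma L\rceil$ and $p=\lfloor n/\ell\rfloor$. If $p<2$, then $n\le C\varrho L$ and the bounds are trivial. Otherwise, take $p$ strips that are at least $\ell$ cells high. The processors first exchange the coefficients within $\varrho$ rows of each interface, which takes $4\varrho(p-1)n$ bits on $\sF_2$. Each patch is then known to one of them, so they can produce and exchange all coarse data. We have
\[
\varrho(p-1)n\ge\frac{\varrho n^2}{4\ell}\ge\frac{n^2}{40C_0L}.
\]
With $c_0=1/(40C_0)$, the total traffic is therefore at most $\sigma$. Each entry of each stage is now known to one processor, and Theorem \ref{thm:lower} applies.
\end{proof}

Combining this with Theorem \ref{thm:upper}, we obtain the following result.

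\begin{corollary}[Optimal dependence on the coefficients]\label{cor:sharp}
Let $\theta\le\min\{\kappa,h^{-2}\}$, and measure a linearly convergent local method of width $\varrho$ by its cost $rT$.
\begin{enumerate}
\item[(i)] If $CL^2\le\varrho\le L^{O(1)}$, the least cost that suffices on $\sF$ for every time step lies between $c\sqrt\theta/L^{O(1)}$ and $C\sqrt\theta L^2$.
\item[(ii)] If $\Delta t=\theta h^4$ and $2\le\varrho\le\sqrt\theta$, the least cost on $\sF_2$ lies between $c\sqrt\theta/(\varrho L^5)$ and $C\sqrt\theta L^2/\varrho$, whether or not coarse data are used.
\end{enumerate}
\end{corollary}

\begin{remark}[Consequences for multigrid]
Take $\kappa=\theta=h^{-2}$ and $\Delta t=h^2$. In the worst case over $\sF_2$, the cycles of Examples \ref{ex:amg} and \ref{ex:gmg} need at least $h^{-1}/|\log h|^{O(1)}$ stationary or Chebyshev steps. As preconditioners, they need at least $h^{-1/2}/|\log h|^{O(1)}$ GMRes steps. This does not conflict with the experiments in \cite{Z}, where $b$ varies only mildly. In our examples both coefficients have high contrast and vary on the scale of the mesh. The proof uses only the properties of $\hat M$ listed at the beginning of Section 5, so the lower bounds also hold if the discretization itself uses the lumped mass matrix.
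\end{remark}

\section{Conclusions}
For the mixed system \eqref{eq:system} on a uniform planar mesh, we have determined the worst-case cost of linear multilevel methods with a deterministic local set-up of polylogarithmic width. When $\theta\le h^{-2}$, it is $\sqrt\theta$ stages up to logarithmic factors. Coefficients with a bounded ratio can be treated at any contrast with polylogarithmic cost. Without a bound on the ratio, there are problems on which coarse levels give at most a polylogarithmic gain.

The lower bounds count stages, and they do not bound the arithmetic cost of an arbitrary algorithm. They are asymptotic, and we have not optimized the constants or the powers of $L$. They do not cover nonlinear inner iterations, or a randomized set-up that is allowed to fail. We also do not know whether the exponent $1/4$ for GMRes can be raised to $1/2$.

\end{document}
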